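# A short proof of the $L^2$ error bound for the Florens-Zmirou estimator.

Claude

*Autonomous unpublished manuscript*

## The model and the estimator.

Fix $0<m<M$, and let $\Theta$ be the class of all $\sigma\in C^1(\mathbb R)$ with $m\le\sigma\le M$ and $|\sigma'|\le M$. Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$. For $\sigma\in\Theta$, let $X$ be the solution of
$$dX_t=\sigma(X_t)\,dW_t$$
with an $\mathcal F_0$-measurable initial value $X_0\in L^2$. The data are the values of $X$ at the times $t_n=n\Delta$, $0\le n\le N$, where $\Delta=1/N$. Given a point $x$ and a bandwidth $h>0$, put
$$I_n=\mathbf 1_{\{|X_{t_n}-x|<h\}},\qquad S_n=\sum_{k=0}^{n-1}I_k,\qquad \xi_n=\frac{(X_{t_{n+1}}-X_{t_n})^2}{\Delta}.$$
The estimator of [Florens-Zmirou, 1993] is the local average
$$\sigma^2_{FZ}(x,h)=\frac1{S_N}\sum_{n=0}^{N-1}I_n\xi_n .$$
When $S_N=0$ it may be given any nonnegative value.

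We give a shorter proof of the error bound in [Chorowski, 2014, Theorem 1]. The estimates use only Itô's isometry and the increment bound
$$\mathbb E_\sigma\big[|X_t-X_s|^p\,\big|\,\mathcal F_s\big]\le c_M\,(t-s)^{p/2},\qquad 0\le s\le t\le1,\quad p\in\{1,4,6\},\tag{1}$$
where $c_M$ depends only on $M$. This is the Burkholder-Davis-Gundy inequality $\mathbb E|U_r|^p\le C_p\,\mathbb E\langle U\rangle_r^{p/2}$ for continuous local martingales starting at zero ([Revuz and Yor, 1999, Chapter IV, §4]). It is applied to $U_r=\mathbf 1_A(X_{s+r}-X_s)$ with $A\in\mathcal F_s$, for which $\langle U\rangle_r\le M^2r\,\mathbf 1_A$.

## Local time and the number of visits.

Let $L$ be the chronological local time of $X$ on $[0,1]$ ([Revuz and Yor, 1999, Chapter VI, §1]). It is the continuous function that satisfies
$$\int_0^1\mathbf 1_J(X_t)\,dt=\int_JL(y)\,dy\qquad\text{for all Borel sets }J.$$
We need no other property of $L$. Fix an interval $K$ of length $|K|\in(0,\infty]$ and a level $\nu>0$, and set $\mathcal L=\{\inf_{y\in K}L(y)\ge\nu\}$.

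**Lemma.** *Let $x\in K$, $h>0$ and $a=\dfrac{\nu\min(h/2,|K|)}{2\Delta}$. For every $\sigma\in\Theta$,*
$$\mathbb P_\sigma\big(\mathcal L\cap\{S_N<a\}\big)\le\frac{64\,c_M}{a}\cdot\frac{\Delta^2}{h^6}.$$

*Proof.* The interval $J=K\cap(x-h/2,\,x+h/2)$ has length at least $\min(h/2,|K|)$. If $X_t\in J$ and $I_n=0$, then $|X_t-X_{t_n}|>h/2$. Hence
$$\mathbf 1_J(X_t)\le I_n+(2/h)^6\,|X_t-X_{t_n}|^6 .$$
Integrate over $t\in[t_n,t_{n+1}]$, sum over $n$ and divide by $\Delta$. On $\mathcal L$ this gives
$$2a\le\frac1\Delta\int_JL(y)\,dy\le S_N+D,\qquad\text{where}\quad D=\frac{64}{\Delta h^6}\sum_{n=0}^{N-1}\int_{t_n}^{t_{n+1}}|X_t-X_{t_n}|^6\,dt .$$
Thus $D>a$ on $\mathcal L\cap\{S_N<a\}$. By (1), $\mathbb E_\sigma[D]\le64\,c_M\Delta^2/h^6$, and Markov's inequality gives the claim. □

## The error bound.

**Theorem 1.** *Let $c\ge1$ and $c^{-1}\Delta^{1/3}\le h\le c\,\Delta^{1/3}$. For every $N\ge1$ and every $x\in K$,*
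$$\sup_{\sigma\in\Theta}\mathbb E_\sigma\Big[\mathbf 1_{\mathcal L}\cdot\big|\sigma^2_{FZ}(x,h)\wedge M^2-\sigma^2(x)\big|^2\Big]\le C\Delta^{2/3}.$$
*Apart from the fixed numbers $M$ and $c$, the constant $C$ depends only on $|K|$ and $\nu$.*

**Notation.** The symbol $\lesssim$ denotes an inequality up to a factor depending only on $|K|$, $\nu$, $M$ and $c$. We abbreviate $\mathbb E_n=\mathbb E_\sigma[\,\cdot\,|\mathcal F_{t_n}]$ and take $a$ from the Lemma. Since $h\le c$, we have $\min(h/2,|K|)\ge h\min(1/2,|K|/c)$. Therefore
$$\sqrt\Delta\lesssim h,\qquad \Delta^2/h^6\lesssim1,\qquad 1/a\lesssim\Delta/h\lesssim\Delta^{2/3}.\tag{2}$$

*Proof.*

**1 (Bias)** By Itô's isometry,
$$\mathbb E_n[\xi_n]=\frac1\Delta\int_{t_n}^{t_{n+1}}\mathbb E_n[\sigma^2(X_t)]\,dt.\tag{3}$$
The function $\sigma^2$ is $2M^2$-Lipschitz. So on $\{I_n=1\}$, by (1) and (2),
$$\big|\mathbb E_n[\xi_n]-\sigma^2(x)\big|\le\frac{2M^2}\Delta\int_{t_n}^{t_{n+1}}\big(h+\mathbb E_n|X_t-X_{t_n}|\big)\,dt\lesssim h .$$
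Put $Z_n=\sum_{k=0}^{n-1}I_k\,(\xi_k-\mathbb E_k[\xi_k])$. Averaging the last bound over the indices with $I_n=1$ gives
$$\big|\sigma^2_{FZ}(x,h)-\sigma^2(x)\big|\lesssim h+\frac{|Z_N|}{S_N}\qquad\text{on }\{S_N>0\}.\tag{4}$$

**2 (Martingale part)** By (1), $\mathbb E_n[\xi_n^2]\le c_M$. Thus $Z$ is a square integrable martingale with $\mathbb E_n[Z_{n+1}^2]\le Z_n^2+c_MI_n$. The count $S_{n+1}=S_n+I_n$ is $\mathcal F_{t_n}$-measurable and at least $S_n$, so
$$\mathbb E_n\bigg[\frac{Z_{n+1}^2}{(a+S_{n+1})^2}\bigg]\le\frac{Z_n^2+c_MI_n}{(a+S_{n+1})^2}\le\frac{Z_n^2}{(a+S_n)^2}+c_M\Big(\frac1{a+S_n}-\frac1{a+S_{n+1}}\Big).$$
Take expectations and sum over $n$. The terms telescope, and $Z_0=S_0=0$, so
$$\mathbb E_\sigma\bigg[\frac{Z_N^2}{(a+S_N)^2}\bigg]\le\frac{c_M}a.\tag{5}$$

**3 (Conclusion)** Let $\mathcal E=|\sigma^2_{FZ}(x,h)\wedge M^2-\sigma^2(x)|$. Since $0\le\sigma^2(x)\le M^2$, truncation does not increase the error, and $\mathcal E\le M^2$ always. On $\{S_N\ge a\}$ we use (4) together with $1/S_N\le2/(a+S_N)$. Then (5), the Lemma and (2) yield
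$$\mathbb E_\sigma[\mathbf 1_{\mathcal L}\,\mathcal E^2]\lesssim h^2+\mathbb E_\sigma\bigg[\frac{Z_N^2}{(a+S_N)^2}\bigg]+\mathbb P_\sigma\big(\mathcal L\cap\{S_N<a\}\big)\lesssim h^2+\frac1a\lesssim\Delta^{2/3}.$$
□

The same proof covers a bounded drift, with no change of measure.

**Corollary.** *Let $\sigma\in\Theta$, let $b$ be Lipschitz with $|b|\le M$, and let $X$ solve $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$. Define $\sigma^2_{FZ}$ and $\mathcal L$ from this process. For $h$, $N$ and $x$ as in Theorem 1,*
$$\sup_{\sigma,b}\mathbb E_{\sigma,b}\Big[\mathbf 1_{\mathcal L}\cdot\big|\sigma^2_{FZ}(x,h)\wedge M^2-\sigma^2(x)\big|^2\Big]\le C\Delta^{2/3},$$
*where $C$ depends only on $|K|$, $\nu$, $M$ and $c$.*

*Proof.* The equation for $X$ entered the estimates only through (1) and (3). The drift changes $X_t-X_s$ by at most $M(t-s)\le M\sqrt{t-s}$, so (1) holds with a larger $c_M$.

For (3), write $X_{t_{n+1}}-X_{t_n}=A+B$, where $A$ is the drift integral and $B$ is the stochastic integral. Then $|A|\le M\Delta$ and $\mathbb E_n|B|\le M\sqrt\Delta$, so
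$$\big|\mathbb E_n[\xi_n]-\Delta^{-1}\mathbb E_n[B^2]\big|\le\Delta^{-1}\mathbb E_n\big[A^2+2|AB|\big]\le3M^2\sqrt\Delta\lesssim h .$$
By Itô's isometry, $\Delta^{-1}\mathbb E_n[B^2]$ is the right side of (3). Hence (3) holds up to an error $\lesssim h$, which (4) absorbs. □

**Earlier work.** The estimator and its mixed normal limit law are due to [Florens-Zmirou, 1993]. The rate $\Delta^{1/3}$ and its minimax optimality, for Lipschitz volatility and smooth drift, go back to [Hoffmann, 2001, Proposition 2]. We quote that result from the account in [Chorowski, 2018].

The closest work is [Chorowski, 2014], from which we take the statement of Theorem 1 and the plan of separating a bias from a martingale. That proof needs high moments of the local time, obtained from Tanaka's formula. It also needs moments of the modulus of continuity, obtained from [Fischer and Nappo, 2010] by a time change. The related integrated bound for reflected diffusions in [Chorowski, 2018, Theorem 19] rests on moments of the same two objects. Three changes remove both here.

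- Centering $\xi_n$ at its conditional mean makes the bias bound deterministic, so the bias needs no exceptional event.
- The 2014 proof compares $\Delta S_N$ with an occupation time from both sides, controlling all increments at once. The Lemma makes a one-sided comparison on a smaller window, for which the sixth moment of a single increment suffices.
- Step 2 keeps $S_N$ in the denominator, so no upper bound on $\mathbb E_\sigma[S_N]$ or on the local time is required.

The device in Step 2 is not new. It is the second-moment computation behind the inequalities of [Hájek and Rényi, 1955] and [Chow, 1960]. The normalization by $a+S_N$, with the same telescoping sum, is used for kernel regression in [Delattre and Gaïffas, 2011, Theorem 2], where exponential moments are assumed and obtained.

For bounded drift, [Chorowski, 2014] derives an $L^1$ bound of order $\Delta^{1/3}$ from Girsanov's theorem. The Corollary gives the $L^2$ bound, which implies it by the Cauchy-Schwarz inequality.
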